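# Sharp Convergence Rates for Symmetric Two-Sided Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric matrix $A\in\mathbb R^{n\times n}$ can be approximated by repeatedly correcting an estimate on Gaussian samples $U^\top AU\in\mathbb R^{s\times s}$. The published rate for this iteration in a weighted Frobenius norm is $1-z_1^2$, where $z_1$ is the smallest eigenvalue of an expected projector. The argument for that rate has a gap, and the rate is false for general sampling distributions. For Gaussian samples, every weight, and $s\le n-2$, this article proves the strictly better rate $1-\frac{n(ns+n-2)}{s(n-1)(n+2)}z_1^2$, with the best possible constant. It also determines the worst-case decrease per step within a factor $3/2$ for every weight, and exactly when the smallest eigenvalue of the weight is repeated. That decrease can exceed $z_1^2$ by an unbounded factor.

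**Keywords:** Matrix approximation · Randomized algorithms · Two-sided samples · Random projectors

## 1 Introduction and Motivation from Optimization

Quasi-Newton (QN) methods revise a Hessian estimate by the smallest change that is consistent with new data. Change is measured in a weighted Frobenius norm, and the weight $W$ selects the method. Gower and Richtárik [6] analyzed such updates for random one-sided samples $AU$. Azzam, Ong, and Struthers [1] introduced weighted updates for smaller, two-sided samples. Their symmetric algorithm, SS1, needs only $U^\top AU$, which for a Hessian is the curvature on a random subspace.

The analysis of SS1 is delicate because one random projector $\hat z$ acts on both sides of the residual. Convergence therefore depends on second moments of $\hat z$. Theorem 2 of [1] states the rate $1-z_1^2$, with $z_1=\lambda_{\min}(\mathbf E[\hat z])$. For the Gaussian samples that SS1 prescribes, we prove the rate
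$$
\rho=1-\max\Big\{c_{n,s}\,z_1^2,\ \tfrac23\,\mathbf E\big[(e^\top\hat z\,e)^2\big]\Big\}.\tag{1}
$$
Here $e$ is a unit eigenvector for the smallest eigenvalue of $W$, and
$$
c_{n,s}=1+\frac{(n-s)(n-2)}{s(n-1)(n+2)}\quad(s\le n-2),\qquad c_{n,n-1}=1 .
$$
No larger value of $c_{n,s}$ is valid for all weights. The second term of the maximum is always within a factor $3/2$ of the true worst-case decrease. The proof writes the law of $\hat z$ as a mixture of laws whose second moments can be computed exactly and which all share the slowest direction $e$.

Section 2 sets up the iteration, and Sect. 3 reviews the known rates. Section 4 constructs the mixture and computes its moments. Section 5 proves the convergence theorem. Section 6 gives examples, including weights for which the iteration bound improves from linear in the condition number to its square root.

## 2 Fundamental Problem, Samples, and Terminology

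Fix $1\le s\le n-1$ and put $d=n-s$. The target $A$ and initial estimate $B_0$ are symmetric. The weight $W$ is symmetric positive definite (SPD), and $\|B\|_{F(W^{-1})}=\|W^{-1/2}BW^{-1/2}\|_F$. We write $e_i$ for the coordinate vectors, $i\vee j=\max\{i,j\}$, and $i\wedge j=\min\{i,j\}$.

SS1 [1, Algorithm 2] draws independent $U_k\sim\mathcal N(0,1)^{n\times s}$ and sets
$$
B_{k+1}=B_k+\tilde P_k\,U_k^\top(A-B_k)U_k\,\tilde P_k^\top,\qquad \tilde P_k=WU_k(U_k^\top WU_k)^{-1}.
$$
The residual $R_k=W^{-1/2}(B_k-A)W^{-1/2}$ satisfies $R_{k+1}=R_k-\hat z_kR_k\hat z_k$, where the $\hat z_k$ are independent copies of the orthogonal projector
$$
\hat z=W^{1/2}U(U^\top WU)^{-1}U^\top W^{1/2}.
$$

Define the self-adjoint operator $\mathcal T(R)=\mathbf E[\hat zR\hat z]$ on symmetric matrices. Its smallest eigenvalue is
$$
\lambda_*=\min\big\{\mathbf E\|\hat zR\hat z\|_F^2:\ R=R^\top,\ \|R\|_F=1\big\}.
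$$
Since $\|R_{k+1}\|_F^2=\|R_k\|_F^2-\|\hat z_kR_k\hat z_k\|_F^2$, we have
$$
\mathbf E\|R_k\|_F^2\le(1-\lambda_*)^k\|R_0\|_F^2.\tag{2}
$$
If $R_0$ is an eigenmatrix for $\lambda_*$, then Eq. (2) is an equality at $k=1$, and for every $k$
$$
\mathbf E\|R_k\|_F^2\ge\|\mathbf E R_k\|_F^2=(1-\lambda_*)^{2k}\|R_0\|_F^2.\tag{3}
$$
The problem is therefore to determine $\lambda_*$.

## 3 Known Rates for Randomized Quasi-Newton Algorithms

The rates for one-sided updates in [6] are expressed through an expected projector. Dereziński and Rebrova [4] give sharp estimates of that expectation for Gaussian samples. First moments also suffice for two-sided samples $U^\top AV$ with $U$ and $V$ independent [1, Theorem 1]; see [2] for related methods for matrix equations. The one-step factor in [1, Theorem 1] cannot be improved, since it is attained when the residual is the outer product of the lowest eigenvectors of the two expected projectors.

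For symmetric samples with $s=1$ and $W=I$, Leventhal and Lewis [8] proved the rate $1-2/(n(n+2))$. Stich, Müller, and Gärtner [10] found the exact expected error in that case. Both analyses use uniformly distributed directions.

For general $s$ and $W$, the only bound known to us is $\lambda_*\ge z_1^2$ from [1, Theorem 2], stated there for arbitrary sampling distributions. Its proof applies Jensen's inequality to $Z\mapsto\mathrm{Tr}[RZRZ]$, which is not convex when $R$ is indefinite.

*Remark 1.* The bound fails in that generality. Let $W=I$ and let $U$ select $s$ coordinates uniformly without replacement. Then $z_1=s/n$, but every symmetric $R\ne0$ with zero diagonal has
$$
\mathbf E\|\hat zR\hat z\|_F^2=\frac{s(s-1)}{n(n-1)}\|R\|_F^2<z_1^2\|R\|_F^2 .
$$
For $s=1$ such a residual never changes. Thus even the rate $1-z_1^2$ needs an argument that uses the sampling distribution.

## 4 Gaussian Projectors as Mixtures

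### 4.1 The Mixture

For a partition $\kappa=(\kappa_1\ge\kappa_2\ge\dots\ge0)$, the generalized power function is
$$
\Delta_\kappa(Z)=\prod_j m_j(Z)^{\kappa_j-\kappa_{j+1}},
$$
where $m_j(Z)$ is the trailing $j\times j$ principal minor.

**Definition 1.** *For $\kappa$ with at most $s$ nonzero parts, $\pi_\kappa$ is the probability law on rank $s$ orthogonal projectors in $\mathbb R^n$ whose density with respect to the uniform law is proportional to $\Delta_\kappa$.*

These laws are analogues of the beta-Riesz distributions [7]. We use two classical results.

The first is the matrix angular central Gaussian density [3]. With respect to the uniform law, the density of $\hat z$ at $Z=GG^\top$, where $G^\top G=I_s$, is
$$
(\det W)^{-s/2}\det(G^\top W^{-1}G)^{-n/2}.\tag{4}
$$
The second is the binomial expansion in spherical (zonal) polynomials [5, Chaps. XI and XII]. For an $r\times r$ matrix $0\preceq S\prec I$,
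$$
\det(I-S)^{-a}=\sum_\kappa C_\kappa\,(a)_\kappa\int_{\mathcal O(r)}\Delta_\kappa(H^\top SH)\,dH .\tag{5}
$$
The sum is over partitions with at most $r$ parts, $dH$ is Haar measure, the constants $C_\kappa$ are positive, and $(a)_\kappa=\prod_{i=1}^r\prod_{l=0}^{\kappa_i-1}\big(a-\frac{i-1}2+l\big)$.

**Proposition 1.** *Let the columns of $V_0\in\mathbb R^{n\times m}$ be an orthonormal basis of the lowest eigenspace of $W$. There is a random pair $(\kappa,O)$ such that $\hat z$ has the law of $OPO^\top$, where $P\sim\pi_\kappa$ given $(\kappa,O)$. The matrix $O$ is orthogonal with first $m$ columns $V_0$, and $\kappa$ has at most $\min\{s,n-m\}$ nonzero parts.*

*Proof.* Scaling $W$ does not change $\hat z$, so assume $\lambda_{\min}(W)=1$. Put $r=n-m$. If $r=0$, take $\kappa=0$ and $O=V_0$. Otherwise write $I-W^{-1}=FF^\top$, where $F\in\mathbb R^{n\times r}$ has full column rank and $\|F\|_2<1$.

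The density (4) is proportional to $\det(I_r-F^\top ZF)^{-n/2}$. Expand it using Eq. (5). Every coefficient $(n/2)_\kappa$ is positive because $r\le n$. Terms with more than $s$ parts vanish because $Z$ has rank $s$.

Factor $FH=VL$, with $V^\top V=I_r$ and $L$ lower triangular with positive diagonal. Then $O=[V_0\ V]$ is orthogonal, and triangularity gives
$$
\Delta_\kappa(H^\top F^\top ZFH)=\Delta_\kappa(L)^2\,\Delta_\kappa(V^\top ZV)=\Delta_\kappa(L)^2\,\Delta_\kappa(O^\top ZO).
$$
Hence the density of $\hat z$ is a nonnegative combination of the densities of the matrices $OPO^\top$ with $P\sim\pi_\kappa$. Integrating over $Z$ and using Tonelli's theorem shows that the weights have total mass one. ∎

### 4.2 Moments of a Component

Let
$$
\alpha(N)=\frac{N(N+1)}{(N-1)(N+2)},\qquad\beta(N)=\frac{N(N-2)}{(N-1)^2},
$$
so that $\alpha(N)>1>\beta(N)\ge0$ for $N\ge2$. For a finite set $\mathcal S$ of integers $N\ge2$, define
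$$
q=\prod_{N\in\mathcal S}\Big(1-\frac1N\Big),\quad X=\prod_{N\in\mathcal S}\alpha(N),\quad Y=\prod_{N\in\mathcal S}\beta(N),\quad g=\frac{X-Y}3,\quad h=\frac{2X+Y}3 .
$$
For $\mathcal S=\{d+1,\dots,n\}$ the products telescope to
$$
q=\frac dn,\qquad X=\frac{(d+2)n}{d(n+2)},\qquad Y=\frac{(d-1)n}{d(n-1)}.\tag{6}
$$

Given $\kappa$, put $N_j=j+2\kappa_{n+1-j}$ for $d<j\le n$. These integers increase strictly, and we take $\mathcal S=\{N_{d+1},\dots,N_n\}$. Set $(q_j,X_j,Y_j)=(q,X,Y)$ for $j\le d$. For $j>d$ set
$$
q_j=\frac d{N_j}\prod_{l>j}\Big(1-\frac1{N_l}\Big),\quad
X_j=\frac{(d+2)N_j}{d(N_j+2)}\prod_{l>j}\alpha(N_l),\quad
Y_j=\frac{(d-1)N_j}{d(N_j-1)}\prod_{l>j}\beta(N_l).
$$
Finally, let $g_j=(X_j-Y_j)/3$ and $h_j=(2X_j+Y_j)/3$.

**Proposition 2.** *If $P\sim\pi_\kappa$, then $\mathbf E[P]=\mathrm{diag}(1-q_j)$. For symmetric $R$,*
$$
\mathbf E\|PRP\|_F^2=\sum_{i,j}\mu_{ij}R_{ij}^2+\sum_{i,j}q_iq_j\,g_{i\vee j}R_{ii}R_{jj},\qquad
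\mu_{ij}=1-q_i-q_j+q_iq_jh_{i\vee j}.\tag{7}
$$

*Proof.* We build $Q=I-P$ one coordinate at a time. The construction is a form of the triangular decomposition of the matrix beta law [9, Sect. 3.3].

Start with $Q^{(d)}=I_d$. At step $j=d+1,\dots,n$, write $Q'=Q^{(j-1)}$. Draw a uniform unit vector $u$ in the range of $Q'$ and an independent $b=b_j\sim\mathrm{Beta}(\frac d2,\frac{N_j-d}2)$. Set
$$
Q^{(j)}=\begin{bmatrix}Q'-b\,uu^\top&\sqrt{b(1-b)}\,u\\ \sqrt{b(1-b)}\,u^\top&b\end{bmatrix}.\tag{8}
$$
This is the rank $d$ projector obtained by replacing $u$ with $(\sqrt{1-b}\,u,\sqrt b)$.

First let $\kappa=0$. Take a standard Gaussian $(j-1)\times d$ matrix with polar decomposition $VS^{1/2}$, and append a Gaussian row $\gamma^\top$. The vector $\xi=S^{-1/2}\gamma$ is rotationally invariant and independent of $V$. Moreover, $\|\xi\|^2$ is a ratio $\chi^2_d/\chi^2_{j-d}$ of independent variables [9, Sect. 3.2]. The projector onto the column space changes by Eq. (8), with $u=V\xi/\|\xi\|$ and $b=\|\xi\|^2/(1+\|\xi\|^2)$. By induction, $Q^{(n)}$ is uniform.

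The Schur complement of the last entry of $I-Q^{(j)}$ is $I-Q^{(j-1)}$. Consequently,
$$
\Delta_\kappa(I-Q^{(n)})=\prod_{j>d}(1-b_j)^{\kappa_{n+1-j}} .
$$
Reweighting the uniform construction by this product preserves independence and adds $\kappa_{n+1-j}$ to the second beta parameter of $b_j$. Thus $I-Q^{(n)}\sim\pi_\kappa$ for every $\kappa$.

To compute the moments, let $N=N_j$ and $x=\sqrt b\,u$. Conditionally on $Q'$,
$$
\mathbf E[xx^\top]=\frac{Q'}N,\qquad
\mathbf E[x_i^2x_l^2]=\frac{Q'_{ii}Q'_{ll}+2(Q'_{il})^2}{N(N+2)},\qquad
\mathbf E[bx_i^2]=\frac{(d+2)Q'_{ii}}{N(N+2)} .
$$
For $i,l<j$, including $i=l$, step $j$ therefore multiplies the expectations of
$$
Q_{ii},\qquad Q_{ii}Q_{ll}+2Q_{il}^2,\qquad Q_{ii}Q_{ll}-Q_{il}^2
$$
by $1-\frac1N$, $(1-\frac1N)^2\alpha(N)$, and $(1-\frac1N)^2\beta(N)$, respectively. The new diagonal entry has moments $\mathbf E[b]=\frac dN$ and $\mathbf E[b^2]=\frac{d(d+2)}{N(N+2)}$. For $i<j$, immediately after step $j$,
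$$
\mathbf E[Q_{ii}Q_{jj}+2Q_{ij}^2]=\frac{(d+2)(N-1)}{N(N+2)}\mathbf E[Q'_{ii}],\qquad
\mathbf E[Q_{ii}Q_{jj}-Q_{ij}^2]=\frac{d-1}N\mathbf E[Q'_{ii}].
$$
Applying the multipliers of the later steps gives $\mathbf E[Q_{jj}]=q_j$ and $\mathbf E[Q_{jj}^2]=q_j^2X_j$. For $i<j$, the two displayed combinations become $q_iq_jX_j$ and $q_iq_jY_j$. The same holds for $j\le d$, starting from $I_d$. Hence, for $i<j$,
$$
\mathbf E[Q_{ij}^2]=q_iq_jg_j,\qquad
\mathbf E[Q_{ii}Q_{jj}+Q_{ij}^2]=q_iq_jh_j,\qquad
\mathbf E[Q_{jj}^2]=q_j^2(g_j+h_j),\tag{9}
$$
where the last identity holds for every $j$.

The law $\pi_\kappa$ is invariant under conjugation by diagonal sign matrices. Thus $\mathbf E[Q]$ is diagonal, and $\mathbf E[Q_{ij}Q_{lm}]=0$ unless the indices occur in pairs. Expanding
$$
\|PRP\|_F^2=\|R\|_F^2-2\,\mathrm{Tr}[R^2Q]+\mathrm{Tr}[RQRQ]
$$
now gives Eq. (7). ∎

## 5 Convergence Analysis

We will show that the quadratic form (7) is bounded below by $\mu\|R\|_F^2$, where
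$$
\mu=\mu_{11}=1-2q+q^2h .
$$
The difficulty is that the second sum in Eq. (7) can be negative. Proposition 3 is the scalar inequality that controls it. Proposition 4 supplies the constant $c_{n,s}$.

For a set $\mathcal S$, put $\theta=1-qh$ and $\Gamma=g/h$. Since $X\ge Y\ge0$, we have $0\le\Gamma\le\frac12$. Suppose $\mathcal S=\mathcal S'\cup\{N\}$ with $N$ the largest element, and let primes refer to $\mathcal S'$. With $\omega=N/((N-1)^2(N+2))$, the definitions give
$$
h=\omega\big[(N^2-2)h'+2g'\big],\qquad g=\omega\big[h'+(N^2-3)g'\big].
$$
The empty set has $h=1$ and $g=0$, and $\omega(N^2-2)\ge1$. So $h\ge1$ for every $\mathcal S$. The same recurrences give
$$
\Gamma-\Gamma'=\frac{1-\Gamma'-2\Gamma'^2}{N^2-2+2\Gamma'}\ge0,\qquad
\theta-\theta'=\frac{(1-\theta')(N-2\Gamma')}{(N-1)(N+2)}\ge\frac{1-\theta'}{N+2}>0.\tag{10}
$$

**Proposition 3.** *Every nonempty finite set $\mathcal S$ of integers $N\ge2$ satisfies*
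$$
\sum_{N\in\mathcal S}\frac1{N(N-1)}\le\Gamma(1+\theta).
$$

*Proof.* Let $L=\min\mathcal S$. The set $\{L\}$ has $\Gamma=\frac1{L^2-2}$ and $\theta=\frac L{(L-1)(L+2)}\ge\frac1{L+1}$. For this set, the right side exceeds the left by $4\Gamma/(L(L-1)(L+2))$. Now adjoin the remaining elements in increasing order.

Suppose $L\ge3$. When $N$ is adjoined, $\theta\ge1/N$ and $1-\theta'\ge q'\ge(L-1)/(N-1)$. By Eq. (10), the right side increases by
$$
\begin{aligned}
(1+\theta)(\Gamma-\Gamma')+\Gamma'(\theta-\theta')
&\ge\frac{N+1}N\cdot\frac{1-\Gamma'-2\Gamma'^2}{N^2-1}+\frac{\Gamma'(L-1)}{(N-1)(N+2)}\\
&=\frac1{N(N-1)}+\frac{\Gamma'}{N-1}\Big[\frac{L-1}{N+2}-\frac{1+2\Gamma'}N\Big].
\end{aligned}
$$
It suffices that the bracket be nonnegative. For $L\ge4$ this follows from $3/(N+2)\ge2/N$.

For $L=3$, note that $\Gamma=(1-Y/X)/(2+Y/X)$ is monotone under inclusion of sets. Comparing with $\{3,\dots,N-1\}$ and using Eq. (6) gives $\Gamma'\le(N-3)/(3N-5)$. The bracket is then at least
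$$
\frac{N^2-9N+22}{N(N+2)(3N-5)}>0 .
$$

Finally, suppose $L=2$. Then $Y=0$ and $\Gamma=\frac12$ throughout, and the initial surplus is $\frac14$. Equation (10) gives $1-\theta=(1-\theta')\frac{N+1}{N+2}$, so
$$
1-\theta'\ge\frac12\prod_{l=3}^{N-1}\frac{l+1}{l+2}=\frac2{N+1}.
$$
Adjoining $N$ therefore increases the right side by at least $1/((N+1)(N+2))$. The total loss of surplus is at most
$$
\sum_{N\ge3}\Big[\frac1{N(N-1)}-\frac1{(N+1)(N+2)}\Big]=\frac14 .\qquad∎
$$

**Proposition 4.** *For every $\kappa$ with at most $s$ nonzero parts, $\mu\ge c_{n,s}(1-q)^2$.*

*Proof.* We have $\mu=(1-q)^2+q^2(h-1)$ and $h\ge1$, which settles $d=1$. Assume $d\ge2$, and put
$$
o=1/q-1,\qquad u=X-1,\qquad v=h-1 .
$$
Let a star denote the value when $N_j=j$ for all $j$. By Eq. (6),
$$
o_*=\frac sd,\quad u_*=o_*\psi(n),\quad v_*=o_*\phi(n),\qquad
\psi(n)=\frac2{n+2},\quad\phi(n)=\frac{n-2}{(n-1)(n+2)} .
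$$
Since $c_{n,s}-1=v_*/o_*^2$ and $qo=1-q$, it suffices to prove
$$
u/u_*\ge(o/o_*)^2,\qquad v/v_*\ge(o/o_*)^2.\tag{11}
$$

We use induction on $n$ with $d$ fixed. Primes refer to the set without $N_n$. Write $t=1/(N_n-1)=\tau t_*$, where $t_*=1/(n-1)$ and $0<\tau\le1$. Since $\alpha(N_n)=1+\frac{2t^2}{1+3t}$ and $\beta(N_n)=1-t^2$,
$$
\begin{gathered}
o=o'+t+to',\qquad u=u'+t^2\frac2{1+3t}(1+u'),\\
v=(1-t^2)v'+t^2\frac{1-t}{1+3t}+t^2\frac{2+2t}{1+3t}u'.
\end{gathered}\tag{12}
$$
All three fractions decrease in $t$. This proves Eq. (11) for $n=d+1$, where the primed quantities vanish.

For $n\ge d+2$, let $\eta=o'/o'_*\in(0,1]$. Then
$$
o/o_*=a_1\eta+a_2\tau+a_3\eta\tau,\qquad(a_1,a_2,a_3)=(o'_*,\,t_*,\,t_*o'_*)/o_*,
$$
and $a_1+a_2+a_3=1$. In Eq. (12), evaluate the fractions at $t_*$ and use the induction hypotheses $u'\ge\eta^2u'_*$ and $v'\ge\eta^2v'_*$.

This bounds each of $u/u_*$ and $v/v_*$ below by a linear combination of $\eta^2$, $\tau^2$, and $\eta^2\tau^2$ with coefficients summing to one. The first two coefficients are $a_1f(n-1)/f(n)$ and $a_2$, where $f=\psi$ for $u$ and $f=\phi$ for $v$. The lower bound is thus
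$$
a_1\eta^2+a_2\tau^2+a_3\eta^2\tau^2+a_1\Big(\frac{f(n-1)}{f(n)}-1\Big)\eta^2(1-\tau^2).\tag{13}
$$
By convexity, the first three terms sum to at least $(o/o_*)^2$. The last term is nonnegative for $f=\psi$. For $f=\phi$, it is nonnegative when $n^2-5n+2\ge0$, which holds for $n\ge5$.

Only the bound on $v$ for $d=2$, $n=4$ remains. Here $(a_1,a_2,a_3)=(\frac12,\frac13,\frac16)$, and the last term of Eq. (13) is $-\eta^2(1-\tau^2)/20$. We retain two gains discarded above.

The gap in the convexity inequality is a variance, and is at least
$$
\frac{a_1a_3}{a_1+a_3}(\eta-\eta\tau)^2=\frac{\eta^2(1-\tau)^2}8 .
$$
Also, the middle term of $v/v_*$ in Eq. (12) equals $\frac{\tau^2}3\cdot\frac{3-\tau}{1+\tau}$, which is at least $\frac{\tau^2}3+\frac{\tau^2(1-\tau)}3$. Therefore
$$
\frac v{v_*}-\Big(\frac o{o_*}\Big)^2\ge\eta^2(1-\tau)\Big[\frac{1-\tau}8+\frac{\tau^2}3-\frac{1+\tau}{20}\Big]
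=\frac{\eta^2(1-\tau)(40\tau^2-21\tau+9)}{120}\ge0.\qquad∎
$$

**Proposition 5.** *If $P\sim\pi_\kappa$, then $\mathbf E[P]\succeq(1-q)I$, and $\mathbf E\|PRP\|_F^2\ge\mu\|R\|_F^2$ for all symmetric $R$.*

*Proof.* **Monotonicity.** We first show that $q_j$ is nonincreasing and that $g_j$ and $h_j$ are nondecreasing. Set $N_d=d$. For $j>d$ write $N=N_{j-1}$ and $M=N_j-1$, so that $M\ge N\ge d$. Then $q_j/q_{j-1}=N/M\le1$, which already gives $\mathbf E[P]\succeq(1-q)I$. Also
$$
X_j-X_{j-1}=\frac{2(M-N)}{(M+2)(N+2)}\cdot\frac{d+2}d\prod_{l\ge j}\alpha(N_l),
$$
and, if $d\ge2$,
$$
Y_{j-1}-Y_j=\frac{M-N}{(M-1)(N-1)}\cdot\frac{d-1}d\prod_{l\ge j}\beta(N_l).
$$
For $d\ge2$ we have $\frac{M-1}{M+2}\ge\frac14$ and $\frac{N-1}{N+2}\ge\frac{d-1}{d+2}$. Hence
$$
0\le Y_{j-1}-Y_j\le2(X_j-X_{j-1}).\tag{14}
$$
If $d=1$, then $Y_j=0$ for $j\ge2$, so Eq. (14) needs checking only at $j=2$. Either $M=1$ and $Y_1=0$, or $M\ge2$ and $2(X_2-X_1)\ge1\ge Y_1$. Thus Eq. (14) always holds, and it gives the monotonicity of $g_j$ and $h_j$. Note also that $g>0$.

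**Off-diagonal entries.** Because $qh=1-\theta\le1$, the function $1-x-y+hxy$ is nonincreasing in each variable on $[0,q]^2$. Therefore
$$
\mu_{ij}\ge1-q_i-q_j+hq_iq_j\ge\mu.\tag{15}
$$

**Surplus on the diagonal.** Put $\theta_j=1-q_jh_j$. The identity $Q_{jj}=\sum_iQ_{ij}^2$ and Eq. (9) give
$$
\theta_j=\sum_iq_i\,g_{i\vee j}.
$$
Since $\sum_iq_i=\mathrm{Tr}\,Q=d$, monotonicity implies
$$
dg_j\le\theta_j\le1,\qquad\theta_j-\theta\ge dq\,(g_j-g).
$$
The second bound keeps only the terms $i\le d$. Moreover, $\mu_{jj}=1-(1-\theta_j^2)/h_j$ and $\theta_j+\theta\ge\theta_j(1+\theta)$. Using $h_j\ge h$, we obtain
$$
\mu_{jj}-\mu\ge\frac{\theta_j^2-\theta^2}h\ge K\,\frac{g_j(g_j-g)}g,\qquad K=d^2q\,\Gamma(1+\theta).\tag{16}
$$

**A lower bound on $K$.** For $j\ge d$ let $\sigma_j=d\prod_{l>j}(1-1/N_l)$. Then $\sigma_d=dq$ and $\sigma_n=d$. For $j>d$ we have $\sigma_j=N_jq_j$ and $\sigma_{j-1}=(N_j-1)q_j$, so $\sigma_j-\sigma_{j-1}=q_j$.

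Both $q_j$ and $1/(\sigma_{j-1}\sigma_j)$ are nonincreasing. Chebyshev's sum inequality with weights $q_j$, followed by telescoping, gives
$$
\sum_{j>d}\frac1{N_j(N_j-1)}=\sum_{j>d}\frac{q_j^2}{\sigma_{j-1}\sigma_j}
\ge\frac{\sum_{j>d}q_j^2}{\sum_{j>d}q_j}\sum_{j>d}\frac{q_j}{\sigma_{j-1}\sigma_j}
=\frac{\sum_{j>d}q_j^2}{d^2q}.
$$
Proposition 3 now yields
$$
\sum_{j>d}q_j^2\le K.\tag{17}
$$

**The indefinite sum.** Define
$$
H_{ij}=\frac{g_ig_j}g-g_{i\vee j}=\frac{(g_i-g)(g_j-g)}g+(g_{i\wedge j}-g).
$$
The last term is the minimum of the nonnegative numbers $g_i-g$ and $g_j-g$, which is a positive semidefinite kernel. So $H\succeq0$ and $|H_{ij}|\le\sqrt{H_{ii}H_{jj}}$. Also $H_{jj}=g_j(g_j-g)/g$, which vanishes for $j\le d$.

Discarding the nonnegative term $g^{-1}(\sum_jq_jg_jR_{jj})^2$, and then using Cauchy–Schwarz with Eqs. (17) and (16),
$$
\begin{aligned}
\sum_{i,j}q_iq_jg_{i\vee j}R_{ii}R_{jj}
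&\ge-\Big(\sum_{j>d}q_j\sqrt{H_{jj}}\,|R_{jj}|\Big)^2\\
&\ge-K\sum_jH_{jj}R_{jj}^2\ \ge\ -\sum_j(\mu_{jj}-\mu)R_{jj}^2 .
\end{aligned}
$$
Insert this in Eq. (7) and apply Eq. (15) for $i\ne j$. ∎

**Theorem 1 (Convergence of SS1).** *Let $A$ and $B_0$ be symmetric, let $W$ be SPD, and let $1\le s\le n-1$. Let $e$ be a unit eigenvector for $\lambda_{\min}(W)$, and put $\zeta=\mathbf E[(e^\top\hat ze)^2]$. With Gaussian samples, $z_1=\mathbf E[e^\top\hat ze]$, and the following hold.*

1. *$\lambda_*\ge c_{n,s}\,z_1^2$.*
2. *$\frac23\zeta\le\lambda_*\le\zeta$.*
3. *If $\lambda_{\min}(W)$ has a second unit eigenvector $e'\perp e$, then*
$$
\lambda_*=\mathbf E\big[(e^\top\hat ze)(e'^\top\hat ze')+(e^\top\hat ze')^2\big].
$$

*In particular, with $\rho$ from Eq. (1), the iterates of SS1 satisfy*
$$
\mathbf E\big[\|B_k-A\|^2_{F(W^{-1})}\big]\le\rho^k\,\|B_0-A\|^2_{F(W^{-1})}.
$$
*For some $B_0\ne A$, the left side is at least $(1-\zeta)^{2k}\|B_0-A\|^2_{F(W^{-1})}$ for all $k$.*

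*Proof.* Apply Proposition 1 with $e$ as the first column of $V_0$. The quantities $q,X,Y,\mu$ are now random through $\kappa$.

Given $(\kappa,O)$, the expectation of $\hat z$ is bounded below by $(1-q)I$ and has $e$ as an eigenvector with eigenvalue $1-q$. This eigenvector is the same in every component, so
$$
z_1=\mathbf E[1-q]=\mathbf E[e^\top\hat ze].
$$
Applying Proposition 5 to $O^\top RO$ and averaging gives $\lambda_*\ge\mathbf E[\mu]$. By Proposition 4,
$$
\lambda_*\ge\mathbf E[\mu]\ge c_{n,s}\,\mathbf E[(1-q)^2]\ge c_{n,s}\,z_1^2 .
$$
This proves part 1.

For part 2, the choice $R=ee^\top$ gives $\lambda_*\le\zeta$. Proposition 2 gives $\zeta=\mathbf E[1-2q+q^2X]$, while
$$
\mu=\tfrac23(1-2q+q^2X)+\tfrac13(1-2q+q^2Y).
$$
The last bracket equals $1-2\prod_j(1-1/N_j)+\prod_j(1-2/N_j)$. By inclusion–exclusion, this is the probability that independent uniform draws from the sets $\{1,\dots,N_j\}$ include both $1$ and $2$. It is therefore nonnegative, and $\mathbf E[\mu]\ge\frac23\zeta$.

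For part 3, take $e'$ as the second column of $V_0$ and let $R=(ee'^\top+e'e^\top)/\sqrt2$. The stated expectation equals $\mathbf E\|\hat zR\hat z\|_F^2=\mathbf E[\mu_{12}]$. If $d\ge2$, then $\mu_{12}=\mu$ by definition. If $d=1$, then $\kappa$ has at most $n-2$ nonzero parts, so $N_2=2$. Hence $(q_2,X_2,Y_2)=(q,X,Y)$, and again $\mu_{12}=\mu$. Thus $R$ attains the lower bound $\mathbf E[\mu]$.

The error bounds follow from Eqs. (2) and (3). ∎

The next corollary replaces the value $1-(s/n)^2$ given as optimal for SS1 in [1, Corollary 1]. It uses only the classical second moments of a uniform projector, and it shows that $c_{n,s}$ is sharp.

**Corollary 1 (Optimal Rate).** *For $W=I$,*
$$
\lambda_*=\frac{s(ns+n-2)}{n(n-1)(n+2)} .
$$
*When $s\le n-2$, this is equality in part 1 of Theorem 1. No distribution of rank $s$ orthogonal projectors has a larger $\lambda_*$.*

*Proof.* For $W=I$ we have $\kappa=0$ and $z_1=s/n$. The proof of part 3 gives $\lambda_*=\mu$, which Eq. (6) evaluates.

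For any distribution, $\mathcal T$ has trace $s(s+1)/2$, and $\langle I,\mathcal T(I)\rangle_F/n=s/n$. The average of $\langle R,\mathcal T(R)\rangle_F$ over an orthonormal basis of traceless symmetric matrices is therefore
$$
\frac{s(s+1)/2-s/n}{n(n+1)/2-1}=\frac{s(ns+n-2)}{n(n-1)(n+2)},
$$
and $\lambda_*$ is at most this average. ∎

Any lower bound on $z_1$, such as those for decaying spectra in [4], now gives a rate for SS1. The following uses a simple bound that appears in [4] up to a dimension-dependent factor.

**Corollary 2 (Explicit Rate).** *For every SPD weight,*
$$
\rho\le1-c_{n,s}\Big(\frac{s\,\lambda_{\min}(W)}{\mathrm{Tr}\,W}\Big)^2 .
$$

*Proof.* We may take $W=\mathrm{diag}(w_i)$ with $w_1$ smallest. By sign symmetry $\mathbf E[\hat z]=\mathrm{diag}(p_i)$, and $p_1=z_1$ by Theorem 1.

For $i>1$ let $D=w_ie_ie_1^\top-w_1e_1e_i^\top$. The matrix $W^{-1/2}DW^{1/2}$ is skew, so $\exp(tD)W^{1/2}U$ has the same law for all $t$. The derivative of its projector is $(I-\hat z)D\hat z+\hat zD^\top(I-\hat z)$. This derivative is bounded, so its mean is zero. Its $(i,1)$ entry gives
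$$
w_ip_1-w_1p_i=(w_i-w_1)\,\mathbf E[\hat z_{11}\hat z_{ii}+\hat z_{1i}^2]\ge0 .
$$
Summing over $i$ yields $z_1\mathrm{Tr}\,W\ge s\,w_1$. ∎

*Remark 2.* Correlated Gaussian samples are also covered. If the columns of $U$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma$ SPD, then $\hat z$ has the law associated with the weight $W^{1/2}\Sigma W^{1/2}$. That matrix then replaces $W$ in the rates.

## 6 Analytical Examples

**An unbounded gain.** Let $W=\mathrm{diag}(\varepsilon I_d,I_s)$ with $0<\varepsilon\le1$. Split $U$ into its first $d$ rows $G_0$ and its last $s$ rows $G_1$, and let $\gamma^\top$ be the first row. The variable
$$
y=\varepsilon\,\gamma^\top(G_1^\top G_1)^{-1}\gamma
$$
is distributed as $\varepsilon\chi_s^2/\chi_1^2$, with independent numerator and denominator.

Deleting rows $2,\dots,d$ of $W^{1/2}U$ can only increase the remaining diagonal entries of the projector. It makes the first entry $y/(1+y)$ and leaves the trace equal to $s$. Hence
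$$
\hat z_{11}\le\frac y{1+y}\le\sum_{i\le d}\hat z_{ii}.
$$
Bounding the normal density by its maximum gives $\mathbf E[a^2/(a^2+\chi_1^2)]\le a\sqrt{\pi/2}$ for $a>0$. Therefore $z_1\le\sqrt{\pi s\varepsilon/2}$. The first $d$ diagonal entries have the same law, so
$$
\zeta\ge\frac1{d^2}\,\mathbf E\Big[\Big(\frac y{1+y}\Big)^2\Big]\ge\frac{\Pr(y\ge1)}{4d^2}\ge\frac{\arctan\sqrt\varepsilon}{2\pi d^2}\ge\frac{\sqrt\varepsilon}{8d^2}.
$$
It follows that
$$
z_1^2\le\frac{\pi s}2\,\varepsilon,\qquad\text{whereas}\qquad1-\rho\ge\frac{\sqrt\varepsilon}{12d^2}.
$$
For fixed $n$ and $s$, the rate $1-z_1^2$ needs at least order $\varepsilon^{-1}$ steps to guarantee that the expected squared error is halved. Theorem 1 shows that order $\varepsilon^{-1/2}$ steps suffice. Since $\zeta\le z_1$, its lower bound shows that this order is exact as $\varepsilon\to0$.

**Sharpness for $s=n-1$.** Let $W=\mathrm{diag}(1,1,t,\dots,t)$ with $t\ge1$. Then $I-\hat z=ww^\top$, where $w$ is distributed as the normalization of $W^{-1/2}\gamma$ for a standard Gaussian vector $\gamma$. As $t\to\infty$, $w$ tends to a uniform unit vector in the first two coordinates. Thus $z_1\to\frac12$, and part 3 of Theorem 1 gives $\lambda_*\to\frac14$. So $c_{n,n-1}=1$ is also best possible.

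**Sharpness of $2/3$.** For $W=I$ and $s=1$, we have $\lambda_*=2/(n(n+2))$ and $\zeta=3/(n(n+2))$. The lower bound in part 2 is attained.

## 7 Conclusions and Future Work

With Gaussian samples and any fixed weight, SS1 converges at the rate $1-c_{n,s}z_1^2$, and the constant is optimal for every $n$ and $s$. The second moment of a single entry of the projector determines the worst-case decrease per step within a factor $3/2$. For ill-conditioned weights, this moment can be much larger than $z_1^2$.

The proof of Theorem 1 uses the Gaussian law only through Proposition 1. Remark 1 shows that some assumption on the samples is necessary, and it remains open which sparse or structured distributions satisfy comparable bounds. The two-step algorithm SS2 and the adaptive scheme SS1A of [1] are not covered by this analysis.
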